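\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[square,comma,authoryear]{natbib}
\usepackage{hyperref}

\newcommand\E{\operatorname{E}}
\newcommand\norm[1]{\left\|#1\right\|}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short convergence proof for preconditioned stochastic gradient descent in latent variable models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a latent variable model, the score is a posterior expectation that often has to be estimated by Markov chain Monte Carlo. The Fisher-SGD algorithm of Baey, Delattre, Kuhn, Leger and Lemler combines such an estimate with a recursive preconditioner. Its convergence theorem was derived from the Poisson equation, a martingale convergence theorem and summation by parts. We give a short proof that needs none of these tools: the bias of each iteration is a finite telescoping sum, bounded by a geometrically weighted sum of past step sizes. The proof handles the preconditioner that the algorithm actually computes. It also shows that the step sizes need not have bounded variation and that the parameter space need not be bounded.
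\end{abstract}

\section{Introduction}

When some variables of a statistical model are unobserved, the likelihood is an integral that can seldom be computed. It is commonly maximized by stochastic versions of EM \citep{delyon1999} or by stochastic gradient methods. Fisher-SGD, introduced by \citet{baey2023}, is a method of the second kind, preconditioned by a running version of the Fisher information estimate of \citet{delattre2019}. Its main guarantee \citep[Theorem~3.7]{baey2023} concerns latent variables updated by one Markov chain Monte Carlo (MCMC) transition per iteration. It states that, with step sizes $\gamma_l$, the smallest squared gradient norm up to iteration $k$ has expectation $O(1/\sum_{l\le k}\gamma_l)$.

For unbiased gradients, such a bound follows by summing Taylor's inequality \citep{ghadimi2013}. The difficulty is the bias of the sampler, whose kernel moves with the parameter. The classical remedy is the Poisson equation \citep{benveniste1990,atchade2017}, and \citet{baey2023} use it. They take the existence and regularity of a solution from \citet{fort2011} and split the noise into three series, treated by martingale convergence, summation by parts and a Lipschitz estimate respectively. The summation by parts requires $\sum_k|\gamma_{k+1}-\gamma_k|<\infty$. Their computation also replaces the recursive preconditioner by a function of the current parameter. The general bound of \citet{karimi2019} rests on the Poisson equation too, and assumes bounded noise and monotone steps.

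Another remedy is to condition on the state about one mixing time earlier \citep{srikant2019,chen2026}. This is elementary, but bounds the bias by a term of order $\gamma_k\log k$ (see \citet{li2026} for moving kernels). That is too weak for the theorem, which allows $\gamma_k=1/(\sqrt k\log k)$. Recent analyses of adaptive preconditioners take a bound on the bias as a hypothesis \citep{surendran2024} or use a multilevel gradient estimator \citep{godichon2026}.

This paper proves the theorem under weaker hypotheses with a single lemma, which bounds the bias at each iteration and loses no logarithm. The ingredients are known. Telescoping backwards in time over powers of the current kernel is used in adaptive MCMC to study the law of the chain \citep{atchade2005,andrieu2008}. The estimate for the difference of two kernel powers is standard \citep{andrieu2006}, and is the first step in proving regularity of the Poisson solution \citep[Lemma~8]{laitinen2024}. Replacing a preconditioner by one that ignores the latest draw is familiar from AdaGrad \citep{ward2020}. Our observation is that the telescoping sum, taken over all lags and applied to a random test function containing the preconditioner, already suffices. Weighted by the step sizes and summed over the iterations, it is a relative of the perturbed test functions of \citet{kushner2003}. No result from these works is used in the proof.

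Section~\ref{sec:model} sets up the estimation problem. Section~\ref{sec:algo} recalls the algorithm and states the theorems, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:proofs} contains the complete proofs, and Appendix~\ref{sec:example} an example concerning the constants.

\section{Likelihood and score in latent variable models}\label{sec:model}

Fix observations $y_1,\dots,y_N$. Each comes with a latent variable in a space $\mathcal Z$, and each pair has a positive density $f(y,z;\theta)$, where $\theta$ lies in a convex set $\Theta\subset\mathbb R^d$. Write $g(y;\theta)=\int f(y,z;\theta)\,dz$ for the marginal density and $p_{i,\theta}$ for the posterior distribution given $y_i$. The objective and the complete scores are
\[
F(\theta)=-\frac1N\sum_{i=1}^N\log g(y_i;\theta),
\qquad
S_{i,\theta}(z)=\nabla_\theta\log f(y_i,z;\theta).
\]
Differentiation under the integral sign gives Fisher's identity
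\begin{equation}\label{eq:fisher}
\nabla F(\theta)=-\frac1N\sum_{i=1}^N\int S_{i,\theta}\,dp_{i,\theta}.
\end{equation}

\section{The preconditioned stochastic gradient algorithm}\label{sec:algo}

\subsection{Description of the algorithm}

Fisher-SGD \citep[Algorithm~1]{baey2023} starts from deterministic values $\theta_0$, $Z_i^0$ and $\Delta_i^0$. At iteration $k\ge1$, it draws each $Z_i^k$ from the posterior $p_{i,\theta_{k-1}}$ or from a Markov kernel $\Pi_{i,\theta_{k-1}}(Z_i^{k-1},\cdot)$. It then computes
\begin{gather*}
J_i^k=S_{i,\theta_{k-1}}(Z_i^k),\qquad
\Delta_i^k=(1-\gamma_k)\Delta_i^{k-1}+\gamma_kJ_i^k,\\
v_k=\frac1N\sum_{i=1}^NJ_i^k,\qquad
I_k=\frac1N\sum_{i=1}^N\Delta_i^k(\Delta_i^k)^T,\qquad
\theta_k=\theta_{k-1}+\gamma_kI_k^{-1}v_k.
\end{gather*}
We denote by $\mathcal F_k$ the $\sigma$-algebra generated by the draws up to iteration $k$.

The iterates are assumed to remain in $\Theta$. This and the convexity of $\Theta$ are implicit in \citet{baey2023}, where there is no projection and Taylor's inequality is applied between consecutive iterates.

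\subsection{Convergence results}

The first two assumptions are Assumptions~3.2 and~3.3 of \citet{baey2023}, with the index $i$ restored.

\begin{assumption}\label{ass:model}
\leavevmode
\begin{enumerate}
\item As functions of $\theta$, $f$ is twice differentiable, $\log g$ is continuously differentiable, and $\nabla_\theta g=\int\nabla_\theta f\,dz$.
\item The deterministic steps $\gamma_k\in[0,1]$ have $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:smooth}
For some positive constants $L,C,\mu_m,\mu_M$:
\begin{enumerate}
\item $\nabla F$ is $L$-Lipschitz;
\item\label{it:moment} $\int\norm{S_{i,\theta}}^2dp_{i,\theta}\le C$ for all $i$ and $\theta$;
\item almost surely, the spectrum of $I_k$ lies in $(\mu_m,\mu_M)$ for all $k\ge1$.
\end{enumerate}
\end{assumption}

By \eqref{eq:fisher} and Jensen's inequality, $\norm{\nabla F}\le\sqrt C$. We write $\min F$ for the infimum of $F$ and suppose it finite, which is therefore automatic when $\Theta$ is bounded. The bounds below concern every $k$ with $\sum_{l=0}^k\gamma_l>0$.

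\subsubsection{First case: exact sampling}

\begin{theorem}\label{th:post}
Let Assumptions~\ref{ass:model} and~\ref{ass:smooth} hold, and draw the latent variables from the posterior. There is a constant $c$, independent of $k$, of $\theta_0$ and of the step sizes, such that
\begin{equation}\label{eq:main}
\E\left[\min_{0\le l\le k}\norm{\nabla F(\theta_l)}^2\right]
\le\frac{\mu_M(F(\theta_0)-\min F)+c\big(1+\sum_{l=0}^k\gamma_l^2\big)}{\sum_{l=0}^k\gamma_l}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{sec:first}.

As $k\to\infty$, the numerator in \eqref{eq:main} increases to a finite limit, which we call $B$. For exact sampling, \citet[Theorem~3.4]{baey2023} state the bound
\begin{equation}\label{eq:printed}
\frac{2(F(\theta_0)-\min F)+\mu_M^2CL\sum_{l=0}^k\gamma_l^2}{2\mu_m\sum_{l=0}^k\gamma_l}.
\end{equation}
It follows from \eqref{eq:main} once $C$ is replaced by $\max\{C,\,2\mu_mB/(\mu_M^2L\gamma_*^2)\}$, where $\gamma_*$ is the first nonzero step. Assumption~\ref{ass:smooth} remains true with this larger constant. Some adjustment is unavoidable, since Appendix~\ref{sec:example} shows that \eqref{eq:printed} can fail for a prescribed admissible $C$.

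\subsubsection{Second case: MCMC sampling}

Given a measurable $W:\mathcal Z\to[1,\infty)$, set $|h|_W=\sup_z|h(z)|/W(z)$ for a function $h$, and $\norm{\mu}_W=\sup_{|h|_W\le1}|\int h\,d\mu|$ for a signed measure $\mu$. The next assumption is made for each individual. We omit the index $i$, on which $W$ may depend.

\begin{assumption}\label{ass:mcmc}
There are a function $W$ as above and constants $\lambda,\rho\in(0,1)$, $q\ge2$ and $b,M<\infty$ such that, for all $\theta,\theta'\in\Theta$ and $z\in\mathcal Z$:
\begin{enumerate}
\item $p_\theta$ is invariant for $\Pi_\theta$;
\item\label{it:drift} $|S_\theta|_W\le M$ and $\Pi_\theta W^q\le\lambda W^q+b$;
\item\label{it:ergo} $\norm{\Pi_\theta^r(z,\cdot)-p_\theta}_W\le M\rho^rW(z)$ for all $r\ge1$;
\item\label{it:lip} each of $|S_\theta-S_{\theta'}|_W$, $\norm{p_\theta-p_{\theta'}}_W$ and $\norm{\Pi_\theta(z,\cdot)-\Pi_{\theta'}(z,\cdot)}_W/W(z)$ is at most $M\norm{\theta-\theta'}$.
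\end{enumerate}
\end{assumption}

This is Assumption~3.5 of \citet{baey2023}, except that they ask for item~\ref{it:ergo} with every weight $W^\nu$, $0<\nu<q$. Their norm on the difference of kernels is printed without a subscript. We read it as the $W$-norm, as in condition H6 of \citet{atchade2017}, whose argument they follow.

\begin{theorem}\label{th:kernel}
Let Assumptions~\ref{ass:model}, \ref{ass:smooth} and~\ref{ass:mcmc} hold, and draw the latent variables from the kernels. Then the conclusion of Theorem~\ref{th:post} holds. In particular, for a finite constant $C'$ independent of $k$,
\begin{equation}\label{eq:source}
\E\left[\min_{0\le l\le k}\norm{\nabla F(\theta_l)}^2\right]
\le\frac{2(F(\theta_0)-\min F)}{2\mu_m\sum_{l=0}^k\gamma_l}
+\frac{\mu_M^2CL\sum_{l=0}^k\gamma_l^2+C'}{2\mu_m\sum_{l=0}^k\gamma_l}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{sec:second}.

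Inequality \eqref{eq:source} is the conclusion of Theorem~3.7 of \citet{baey2023}. There the unspecified constant $C'$ is also called $C$, which amounts to taking the larger of the two. Two hypotheses of that theorem are no longer needed: the boundedness of $\Theta$, and $\sum_k|\gamma_{k+1}-\gamma_k|<\infty$. For example, the steps $\gamma_k=(2+(-1)^k)/(k+3)$ are now covered.

\begin{remark}
The proofs use only three properties of the symmetric matrix $I_k$: it is $\mathcal F_k$-measurable, it satisfies the spectral bounds, and $\norm{I_k-I_{k-1}}\le c\gamma_k(1+\sum_i\|J_i^k\|)$ for $k\ge2$. Both theorems thus hold for any preconditioner with these properties. This includes non-independent models, by treating the whole sample as one individual.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Fisher-SGD converges because the parameter and the preconditioner move by order $\gamma_k$ at iteration $k$, while the sampler forgets each move at a geometric rate. A finite telescoping sum turns this into a bound on the bias, and square summability of the steps then controls its total effect. As in the original analysis, the spectral bounds on $I_k$ are assumed and have to be checked or enforced in each model.

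\appendix

\section{Proofs of the convergence results}\label{sec:proofs}

We write $x\lesssim x'$ for $x\le cx'$. The deterministic constant $c$ may change from line to line. It depends only on $N$, on the constants in the assumptions and, for MCMC sampling, on the values $W_i(Z_i^0)$. For $k\ge1$, put
\[
w_k=1+\sum_{i=1}^N\|J_i^k\|,\qquad
a_k=I_k^{-1}\nabla F(\theta_k),\qquad
\beta_k=\E\langle a_k,\,v_{k+1}+\nabla F(\theta_k)\rangle .
\]
Thus $\beta_k$ is the bias of the next score in the direction $a_k$.

\subsection{First setting: exact sampling}\label{sec:first}

\begin{proof}[Proof of Theorem~\ref{th:post}]
Assumption~\ref{ass:smooth}.\ref{it:moment} gives
\begin{equation}\label{eq:moment}
\E w_k^2\lesssim1.
\end{equation}
Up to and including \eqref{eq:descent}, we use no other property of the sampler.

Since $\Delta_i^k(\Delta_i^k)^T\preceq NI_k$, we have $\|\Delta_i^k\|^2\le N\mu_M$ for $k\ge1$. For $k\ge2$, the relation $\Delta_i^k-\Delta_i^{k-1}=\gamma_k(J_i^k-\Delta_i^{k-1})$ then yields $\norm{I_k-I_{k-1}}\lesssim\gamma_kw_k$. The same bound follows for $I_k^{-1}-I_{k-1}^{-1}=I_k^{-1}(I_{k-1}-I_k)I_{k-1}^{-1}$. As $\norm{v_k}\le w_k$ and $\nabla F$ is bounded and Lipschitz,
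\begin{equation}\label{eq:slow}
\norm{a_k}\lesssim1,\qquad
\norm{\theta_k-\theta_{k-1}}\lesssim\gamma_kw_k,\qquad
\norm{a_k-a_{k-1}}\lesssim\gamma_kw_k,
\end{equation}
the first two for $k\ge1$ and the third for $k\ge2$. Since $F$ is Lipschitz, each $F(\theta_k)$ is integrable and $\E F(\theta_1)\le F(\theta_0)+c$.

For $k\ge1$, Taylor's inequality at the point $\theta_{k+1}$, the symmetry of $I_{k+1}$ and \eqref{eq:slow} give
\begin{align*}
F(\theta_{k+1})-F(\theta_k)
&\le\gamma_{k+1}\langle a_{k+1},v_{k+1}\rangle+\frac L2\norm{\theta_{k+1}-\theta_k}^2\\
&\le\gamma_{k+1}\langle a_k,v_{k+1}\rangle+c\gamma_{k+1}^2w_{k+1}^2.
\end{align*}
Moreover, $\E\langle a_k,v_{k+1}\rangle\le\beta_k-\mu_M^{-1}\E\norm{\nabla F(\theta_k)}^2$. Take expectations and sum over $1\le k<n$. This accounts for the weights $\gamma_2,\dots,\gamma_n$, and including $\gamma_0$ and $\gamma_1$ costs at most $2C$. Hence, for all $n\ge0$,
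\begin{multline}\label{eq:descent}
\Big(\sum_{l=0}^n\gamma_l\Big)\E\Big[\min_{0\le l\le n}\norm{\nabla F(\theta_l)}^2\Big]\\
\le\mu_M(F(\theta_0)-\min F)+c\Big(1+\sum_{l=0}^n\gamma_l^2\Big)+\mu_M\sum_{k=1}^{n-1}\gamma_{k+1}\beta_k.
\end{multline}
With exact sampling, \eqref{eq:fisher} gives $\E[v_{k+1}\mid\mathcal F_k]=-\nabla F(\theta_k)$, so $\beta_k=0$.
\end{proof}

\subsection{Second setting: MCMC sampling}\label{sec:second}

\begin{proof}[Proof of Theorem~\ref{th:kernel}]
Iterating the drift inequality of Assumption~\ref{ass:mcmc}.\ref{it:drift}, we get
\begin{equation}\label{eq:W}
\E W_i(Z_i^k)^2\le\E W_i(Z_i^k)^q\le W_i(Z_i^0)^q+\frac b{1-\lambda}.
\end{equation}
Since $\|J_i^k\|\le MW_i(Z_i^k)$, the bound \eqref{eq:moment} holds, and so do \eqref{eq:slow} and \eqref{eq:descent}. Lemma~\ref{lem:bias} below and the Cauchy--Schwarz inequality give
\[
\sum_{k=1}^{n-1}\gamma_{k+1}|\beta_k|
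\lesssim\sum_{k\ge1}\rho^k+\sum_{r\ge1}r\rho^r\sum_{k=r+1}^{n-1}\gamma_{k+1}\gamma_{k+1-r}
\lesssim1+\sum_{l=0}^n\gamma_l^2.
\]
Inserting this in \eqref{eq:descent} proves \eqref{eq:main}. Inequality \eqref{eq:source} follows with $C'=2\mu_mB$.
\end{proof}

\begin{lemma}\label{lem:bias}
Under the assumptions of Theorem~\ref{th:kernel}, for all $k\ge1$,
\[
|\beta_k|\lesssim\rho^k+\sum_{r=1}^{k-1}r\rho^r\gamma_{k+1-r}.
\]
\end{lemma}

\begin{proof}
Fix an individual and omit its index. For $j,r\ge1$, define a random function, a random operator on the functions with $|h|_W<\infty$, and a number:
\[
h_j=\langle a_j,S_{\theta_j}(\cdot)\rangle,\qquad
Q_jh=\Pi_{\theta_j}h-\int h\,dp_{\theta_j},\qquad
u(j,r)=\E\big[(Q_j^rh_j)(Z^j)\big].
\]
By \eqref{eq:fisher} and conditioning on $\mathcal F_k$, $\beta_k$ is the average of $u(k,1)$ over the individuals. It is enough to bound $u(k,1)$.

By invariance, $Q_j^rh=\Pi_{\theta_j}^rh-\int h\,dp_{\theta_j}$ for $r\ge1$. Hence $\Pi_{\theta_j}Q_j^r=Q_j^{r+1}$, and Assumption~\ref{ass:mcmc}.\ref{it:ergo} reads $\|Q_j^r\|\lesssim\rho^r$ in the operator norm of $|\cdot|_W$. This bound also holds for $r=0$. As $|h_j|_W\lesssim1$, \eqref{eq:W} shows that $u(j,r)$ is well defined and $|u(j,r)|\lesssim\rho^r$.

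Let $j\ge2$. The function $Q_{j-1}^rh_{j-1}$ is determined by $\mathcal F_{j-1}$, so conditioning on $\mathcal F_{j-1}$ gives $\E[(Q_{j-1}^rh_{j-1})(Z^j)]=u(j-1,r+1)$. Therefore
\begin{equation}\label{eq:step}
u(j,r)-u(j-1,r+1)=\E\big[(Q_j^rh_j-Q_{j-1}^rh_{j-1})(Z^j)\big].
\end{equation}
In the difference on the right, change one factor at a time:
\[
Q_j^rh_j-Q_{j-1}^rh_{j-1}
=Q_j^r(h_j-h_{j-1})+\sum_{s=0}^{r-1}Q_j^s(Q_j-Q_{j-1})Q_{j-1}^{r-1-s}h_{j-1}.
\]
By \eqref{eq:slow} and Assumption~\ref{ass:mcmc}.\ref{it:lip}, $|h_j-h_{j-1}|_W+\norm{Q_j-Q_{j-1}}\lesssim\gamma_jw_j$. Each of the $r+1$ terms thus has $W$-norm $\lesssim\rho^r\gamma_jw_j$. With \eqref{eq:step}, \eqref{eq:moment} and \eqref{eq:W}, we obtain
\[
|u(j,r)-u(j-1,r+1)|\lesssim r\rho^r\gamma_j\,\E\big[w_jW(Z^j)\big]\lesssim r\rho^r\gamma_j.
\]
Summing along the path $(k,1),(k-1,2),\dots,(1,k)$ and using $|u(1,k)|\lesssim\rho^k$ proves the lemma.
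\end{proof}

\section{An example concerning the constants}\label{sec:example}

This appendix is not used in the proofs. It shows that the exact-sampling bound \eqref{eq:printed} need not hold with a prescribed $C$. The example exploits the fact that the derivation of \eqref{eq:printed} uses $\mu_m$ and $\mu_M$ as spectral bounds for $I_k^{-1}$, whereas they are assumed for $I_k$.

Take $\Theta=\mathbb R$, a one-point latent space, and $f(y;\theta)=e^{2\theta y}/(2\cosh2\theta)$ for $y=\pm1$. Let $N=2$, $y_1=1$, $y_2=-1$, $\theta_0=1$ and $\Delta_i^0=2y_i$. Then $F(\theta)=\log(2\cosh2\theta)$ and $S_{i,\theta}=2(y_i-\tanh2\theta)$. By induction, $\Delta_i^k=2(y_i-t_k)$ for some $|t_k|<1$, so $I_k=4(1+t_k^2)\in[4,8)$. Assumption~\ref{ass:smooth} therefore holds with $L=4$, $C=16$, $\mu_m=2$ and $\mu_M=8$.

Set $\gamma_l=1/\max(l,1024)$ and $k=1023$, so that $\sum_{l=0}^k\gamma_l=1$ and $\sum_{l=0}^k\gamma_l^2=1/1024$. Since $|\theta_l-\theta_{l-1}|\le\gamma_l/2$, we have $\theta_l\ge1/2$ for all $l\le k$. Thus
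\[
\min_{0\le l\le k}F'(\theta_l)^2\ge4\tanh^2(1)>2,
\]
while \eqref{eq:printed} equals $\frac12\log\cosh2+1<2$.

\end{document}
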